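# Greedy Set Packing Is Asymptotically Optimal in One Pass

Claude

*Autonomous unpublished manuscript*

The $k$-set packing problem asks for a largest subcollection of disjoint sets among given sets of at most $k$ elements. The greedy algorithm comes within a factor $k$ of the optimum while reading each set once and storing only its solution. Local improvement and its successors do better, but they need repeated access to the input.

We prove that such access is necessary. For every $\varepsilon>0$ and every sufficiently large fixed $k$, no randomized algorithm finds a packing within a factor $(1-\varepsilon)k$ of the optimum if it reads the sets once, in adversarial order, with $N^{1+c/\ln\ln N}$ bits of memory. Here $N$ is the size of the base set and $c=c(k,\varepsilon)>0$. The bound is unconditional, places no limit on running time, and holds already for unweighted $k$-dimensional matching. For any fixed number $P$ of passes and memory $N\operatorname{polylog}N$, we prove a lower bound of $(1-\varepsilon)k/P^2$, provided that $k$ is large in terms of $P$ and $\varepsilon$.

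*Key Words:* set packing, hypergraph matching, greedy algorithms, local search, streaming algorithms, lower bounds.

## 1. INTRODUCTION

This paper is about the following problem.

> **One-Pass $k$-Set Packing.** Sets of at most $k$ elements, taken from a base set of $N$ elements, are presented one at a time. Using memory not much larger than $N$, output as many mutually disjoint input sets as possible.

The greedy algorithm keeps each set that is disjoint from the sets kept so far. It uses $O(N\log N)$ bits and has performance ratio $k$. With polynomially bounded weights, a ratio of $(1+\varepsilon)k$ is possible in one pass with $N\operatorname{polylog}N$ bits [15].

Chandra and Halldórsson [6] were the first to improve the leading constant for weighted sets. They start from the greedy solution and repeatedly apply the most profitable local improvement, which gives a ratio of $2(k+1)/3$. Berman [3] then obtained $(k+1)/2$. The paper [6] closes by asking whether such ratios can be had more cheaply.

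As regards time, the answer is now known to be yes. Berman and Krysta [4] removed $k$ from the exponent of the running time. Hu *et al.* [11] reach $(1/4+\varepsilon)k+O_\varepsilon(1)$ with an exponent independent of $k$. Hajiaghayi and Mittal [10] reach $k/4+o(k)$ in randomized linear time for fixed $k$, and show that the constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

One cost still separates these algorithms from the greedy one. A local improvement brings back sets that were rejected earlier, so the input has to remain available. One might hope to set aside a moderate number of promising sets as they go by, and to search for improvements among those. Can any such scheme reduce the ratio by a constant factor?

We show that none can when $k$ is large. The best ratio attainable in one pass with memory $N\operatorname{polylog}N$ is $(1-o(1))k$, even with unlimited computation. This is four times the ratio attainable in linear time with free access to the input. We also show that a fixed number of passes leaves the ratio linear in $k$.

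Earlier one-pass lower bounds mostly concern graph matching, the case $k=2$. Goel, Kapralov, and Khanna [9] proved a bound of $3/2$, Kapralov [13] proved $1+\ln 2$, and a recent preprint of Assadi, Jiang, and Xiang [1] obtains the optimal bound of $2$. For the intersection of $k$ matroids, Feldman *et al.* [7] showed that a ratio of $o(k/\log k)$ requires memory superpolynomial in $k$. That result does not restrict algorithms whose memory is large compared with $k$. We know of no earlier unconditional bound that grows with $k$ when $k$ is fixed and the memory is $N\operatorname{polylog}N$.

For randomized online algorithms, which accept or reject each set irrevocably, Tröbst and Udwani [16] proved a lower bound of $(1-o(1))k/2$. Our result raises this to $(1-o(1))k$, even if accepted sets may later be dropped. They also showed that *fractional* packings can be approximated online within $(1+o(1))\ln k$, which indicates that the obstacle must be an integral one.

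Our construction combines two devices. The first is a gadget that hides a packing of almost $s$ sets of size $s$ among many times as many pairwise intersecting sets. It resembles the two-choice construction of [16]. We need arbitrarily many choices at almost no extra set size, and obtain them from the edge coloring theorem of Pippenger and Spencer [14]. The second device adapts the Ruzsa–Szemerédi graphs of Fischer *et al.* [8], which entered streaming lower bounds through [9, 13]. The main new step is to chain gadgets of geometrically decreasing size through these graphs, so that nearly all $k$ elements of a set are spent on the first gadget. The multi-pass argument uses tree pointer jumping [5] and is related to the hierarchical embeddings of [2].

Section 2 defines the model and states the theorems. Section 3 explains the technique and proves the one-pass bound, and Section 4 treats several passes. The two devices are constructed in Section 5. Section 6 lists open questions.

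## 2. DEFINITIONS, NOTATION, AND STATEMENT OF RESULTS

An *instance* is a sequence of distinct sets over a base set of $N$ elements. It is *$k$-partite* if the base set is split into $k$ parts and each set has exactly one element in each part. This is the $k$-dimensional matching problem. All our instances are $k$-partite and unweighted, so the bounds also apply to weighted $k$-set packing and to the intersection of $k$ partition matroids. We write $OPT$ for the size of a largest packing, and $[m]$ for $\{1,\dots,m\}$.

A *$P$-pass algorithm with memory $S$* reads the instance $P$ times in the given order. Its state is a string of $S$ bits. On reading a set, or on reaching the end of a pass, it moves to a new state. The new state is an arbitrary function of the old state, what was read, and a random string that is not counted as memory. The output is a function of the final state and the random string.

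A *buffered algorithm with capacity $S$* makes one pass and has unlimited memory, but must take its output from a buffer that holds at most $S$ sets at any time. A set can enter the buffer only when it arrives. An online algorithm that may drop accepted sets is a buffered algorithm with capacity $N$.

An output is *valid* if it is a packing of input sets. Let $ALG$ be the size of the output if it is valid, and $0$ otherwise. From now on $k$, $P$, and $\varepsilon$ are fixed, constants may depend on them, and $o(1)$ refers to $N\to\infty$.

**THEOREM 2.1.** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that for every $k\ge k_0$ there is $c>0$ with the following property. For all large $N$ there is a distribution over $k$-partite instances on $N$ elements on which every one-pass algorithm with memory $S\le N^{1+c/\ln\ln N}$ satisfies*

$$\Pr\left[ALG\ge \frac{OPT}{(1-\varepsilon)k}\right]=o(1)\qquad\text{and}\qquad \mathbb E[ALG]\le\frac{\mathbb E[OPT]}{(1-\varepsilon)k}.$$

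*The same holds for buffered algorithms with capacity $S$.*

**THEOREM 2.2.** *For every integer $P\ge1$ and every $\varepsilon\in(0,1)$ there is $k_0$ such that for every $k\ge k_0$ there is $C$ with the following property. For all large $N$ there is a distribution over $k$-partite instances on $N$ elements on which every $P$-pass algorithm with memory $S\le N^{1+1/(\ln\ln N)^C}$ satisfies*

$$\Pr\left[ALG\ge \frac{P^2\cdot OPT}{(1-\varepsilon)k}\right]=o(1).$$

Both memory bounds eventually exceed $N(\log N)^b$ for every constant $b$. Throughout, we put $\theta=\varepsilon/10$.

### Facts about Relative Entropy

Let $\mu$ and $\nu$ be distributions on a finite set, and let $\mathrm{KL}(\nu\|\mu)$ be the relative entropy in nats. We use three standard facts.

- **(F1)** For every real function $F$, we have $\mathbb E_\nu F\le \mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^F$.
- **(F2)** If $\mu$ is a product distribution, there are numbers $\kappa(z)\ge0$, one for each coordinate $z$, that sum to $\mathrm{KL}(\nu\|\mu)$ and satisfy $\mathrm{KL}(\nu_I\|\mu_I)\le\sum_{z\in I}\kappa(z)$ for the marginals on every set $I$ of coordinates. (Take the terms of the chain rule and use convexity.)
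- **(F3)** If $\nu$ is the conditional law of a variable with law $\mu$, given a message of $S$ bits, then $\mathbb E\,\mathrm{KL}(\nu\|\mu)\le S$.

Suppose that $\mu$ consists of independent bits, each equal to $1$ with probability $1-\theta$, and let $J$ be a set of these bits. Let $F$ equal $\theta|J|$ if all bits of $J$ are $1$, and $0$ otherwise. Then $\mathbb E_\mu e^F\le1+(1-\theta)^{|J|}e^{\theta|J|}\le2$. Hence (F1) gives

$$\theta\,|J|\cdot\nu(\text{all bits of }J\text{ are }1)\le \mathrm{KL}(\nu\|\mu)+1. \tag{1}$$

## 3. PROOF TECHNIQUE

We construct a random instance, a number $M$, and a class of *lucky* sets with three properties.

*Property 1.* The instance contains a packing of almost $M$ sets.

*Property 2.* A packing without lucky sets has at most about $M/k$ sets.

*Property 3.* The algorithm can output only $o(M)$ lucky sets, because a set is not recognizable as lucky until it has gone by.

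*Gadgets.* A *gadget* with $p$ candidates, width $s$, and $m$ rounds consists of a finite base set split into $s$ parts and a deterministic rule for playing the following game. In each round the rule offers $p$ distinct sets, the *candidates*, each with one element in every part. An opponent then declares one candidate *right* and the others *wrong*. The offer may depend on the earlier declarations, and it must satisfy two conditions.

- **(G1)** Each candidate is disjoint from the right sets of all earlier rounds.
- **(G2)** Each candidate meets the wrong sets of all earlier rounds and the other candidates of its own round.

Thus the $m$ right sets form a packing, while any two wrong sets intersect.

**LEMMA 3.1.** *For every $p\ge2$ and $\theta\in(0,1)$, and all sufficiently large $s$, there is a gadget with $p$ candidates, width $s$, and at least $(1-\theta)s$ rounds.*

*Directions.* The algorithm can afford to store all candidates of a gadget, including the right ones. We therefore attach a large number of continuations to each candidate. When the candidate is right, all but one of these lead into a small zone.

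**LEMMA 3.2.** *Let $p\ge3$, let $n$ be a sufficiently large multiple of $4$, and let $D=\lfloor e^{n/(20p^2)}\rfloor$. There is an abelian group $Y$ of order $(pn/4)^n$ and, for each $d\in[D]$, an element $v_d\in Y$, a map $\sigma_d:Y\to[p]$, and a zone $Z_d\subseteq Y$ with $|Z_d|\le 3|Y|/p$, such that:*

(a) *the map $x\mapsto x+\sigma_d(x)v_d$ is a permutation of $Y$;*

(b) *$x+\sigma_d(x)v_e\in Z_d$ for all $x\in Y$ and all $e\ne d$;*

(c) *$av_d\ne av_e$ for all $a\in[p]$ and all $e\neq d$.*

Both lemmas are proved in Section 5.

*Parameters.* Let $p=\lceil3/\theta^2\rceil$, and let $r$ be the least positive integer with $\theta^{2r}k\le\theta$. There are $r$ *levels*. Level $i$ uses a gadget with $p$ candidates and width

$$s_i=\lfloor(1-2\theta)\theta^{i-1}k\rfloor .$$

The minimality of $r$ gives $\theta^{r-1}k>\sqrt{\theta k}$. So for large $k$, Lemma 3.1 applies at every level, and the number of rounds at level $i$ satisfies

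$$m_i\ge(1-4\theta)\theta^{i-1}k. \tag{2}$$

The widths sum to at most $(1-2\theta)k/(1-\theta)<k$. Put $s^*=k-\sum_i s_i\ge 1$. Take $Y$ from Lemma 3.2, and let $X=Y^r$.

*The Instance.* The sets arrive at *times* $t\in T=[m_1]\times\dots\times[m_r]$, in lexicographic order. An *$i$-line* is a maximal set of times that differ only in coordinate $i$. An *$i$-block* is a maximal set of times with the same first $i$ coordinates. Every block is an interval of times.

The base set is the disjoint union of the following pieces.

- For each level $i$, each $i$-line $\ell$, and each $x\in X$, there is a copy of the level-$i$ gadget, called the *port* $(i,\ell,x)$. At time $t\in\ell$ it plays round $t_i$.
- For each time $t$ and each $x\in X$, there is a set of $s^*$ elements, called the *terminal* $(t,x)$.

For each $i$, every $i$-block receives an independent uniform *direction* in $[D]$. Write $d_i(t)$ for the direction of the $i$-block containing $t$. In port $(i,\ell,x)$, the right candidate at time $t$ is the one numbered $\sigma_{d_i(t)}(x_i)$.

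A *route* is a tuple $(t,x,a,e)$ with $t\in T$, $x\in X$, $a\in[p]^r$, and $e\in[D]^r$. Its *endpoint* $y\in X$ is given by $y_i=x_i+a_iv_{e_i}$. Let

$$x^{(i)}=(y_1,\dots,y_{i-1},x_i,\dots,x_r).$$

At level $i$ the route visits the port $(i,\ell,x^{(i)})$, where $\ell$ is the $i$-line through $t$, and takes the candidate numbered $a_i$ that is offered there at time $t$. The *set of the route* is the union of these $r$ candidates and the terminal $(t,y)$. It has $k$ elements. Merging corresponding parts of the ports of each level, and of the terminals, makes the instance $k$-partite.

Each route is *retained* independently with probability $1-\theta$. At time $t$ the input lists, in a fixed order, the sets of the retained routes with time $t$.

Distinct routes have distinct sets. Indeed, the set determines the terminal and the ports, and hence $t$, $x$, and $y$. It determines $a$ because the candidates of a round are distinct, and then $e$ by Lemma 3.2(c). We therefore identify a route with its set.

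The offer of a port depends only on its earlier rounds. Consequently:

> $(\ast)$ The direction of the $i$-block containing $t$ affects the input only at times $t'$ with $t'_j=t_j$ for $j<i$ and $t'_i>t_i$. All such times come after the block.

*The Three Properties.* Let $M=|T|\,|X|$. A route is *lucky* if $e_i=d_i(t)$ for some $i$.

**LEMMA 3.3.** *We have $\mathbb E[OPT]\ge(1-\theta)M$, and $OPT\ge(1-2\theta)M$ with probability $1-o(1)$.*

*Proof.* For each $t$ and $x$, consider the route with $e_i=d_i(t)$ and $a_i=\sigma_{d_i(t)}(x_i)$ for all $i$. We call these $M$ routes *planted*. By Lemma 3.2(a), for fixed $t$ the maps $x\mapsto x^{(i)}$ and $x\mapsto y$ are permutations of $X$. Hence each terminal is used by one planted route. Each round of each port is also used by one planted route, which takes the right candidate. By (G1), the planted routes are disjoint.

The number of retained planted routes is binomial with mean $(1-\theta)M$. Chebyshev's inequality completes the proof. ∎

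**LEMMA 3.4.** *A packing of routes that are not lucky has at most $M/((1-6\theta)k)$ members.*

*Proof.* Charge each route to the first port at which it takes a wrong candidate, or to its terminal if there is no such port. Two routes charged to the same port intersect by (G2), and so do two routes charged to the same terminal. It therefore suffices to count the ports and terminals that can be charged.

Suppose that a route is charged to the port $(i,\ell,x^{(i)})$. At each level $j<i$ it takes the right candidate and has $e_j\ne d_j(t)$. So $y_j\in Z_{d_j(t)}$ by Lemma 3.2(b). For $j<i$, the direction $d_j(t)$ is the same for all $t\in\ell$. Hence at most a fraction $(3/p)^{i-1}\le\theta^{2(i-1)}$ of the ports on $\ell$ can be charged. In the same way, at most a fraction $\theta^{2r}\le\theta/k$ of the terminals can be charged.

There are $M/m_i$ ports at level $i$, and there are $M$ terminals. By (2), the total is at most

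$$M\left(\sum_{i=1}^r\frac{\theta^{2(i-1)}}{m_i}+\frac\theta k\right)\le\frac Mk\left(\frac1{(1-4\theta)(1-\theta)}+\theta\right)\le\frac{M}{(1-6\theta)k}.\qquad ∎$$

Let $\Lambda$ be the number of lucky sets in the output if the output is valid, and $0$ otherwise.

**LEMMA 3.5.** *For a one-pass algorithm with memory $S$, or a buffered algorithm with capacity $S$,*

$$\mathbb E[\Lambda]\le \frac{r|T|}{\theta}\left(\frac SD+1\right).$$

*Proof.* Fix an $i$-block $B$, and let $d$ be its direction. Divide the routes with time in $B$ into $D$ *classes* according to the value of $e_i$. Let $\Lambda_B$ be the number of output sets in class $d$ if the output is valid, and $0$ otherwise. There are at most $r|T|$ blocks, and $\Lambda\le\sum_B\Lambda_B$. So it suffices to prove $\mathbb E[\Lambda_B]\le(S/D+1)/\theta$.

Fix the random string of the algorithm, all directions other than $d$, and the retention bits of all routes with time outside $B$. By $(\ast)$, the input up to the end of $B$ is a function of the retention bits $\xi$ of the routes in $B$. The remaining input is a function of $d$.

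Consider first a buffered algorithm. At the end of $B$ the buffer is independent of $d$, so it holds at most $S/D$ sets of class $d$ in expectation. No other set of that class can be output.

Now consider an algorithm with memory $S$. Its state $\omega$ at the end of $B$ is a function of $\xi$, and its output is a function of $(\omega,d)$. Let $J_e(\omega)$ be the set of routes of class $e$ that are output when $d=e$. Let $\nu$ be the law of $\xi$ given $\omega$. Apply (F2) with the bits of each class forming one coordinate, to obtain numbers $\kappa(1),\dots,\kappa(D)$.

A valid output contains only retained routes, and $d$ is independent of $\xi$. Applying (1) to the marginal on class $e$ therefore gives

$$\theta\,\mathbb E[\Lambda_B\mid\omega,\ d=e]\le\kappa(e)+1 .$$

Average over $e$ and $\omega$. By (F3), $\mathbb E\sum_e\kappa(e)\le S$, and the bound follows. ∎

*Proof of Theorem* 2.1. The base set has $C_0|X|$ elements, where $C_0$ does not depend on $n$, and $|X|=(pn/4)^{rn}$. Given $N$, take the largest multiple $n$ of $4$ with $C_0|X|\le N$, and add unused elements. Then $|X|\ge N/n^{O(1)}$ and $n=\Theta(\ln N/\ln\ln N)$. Since $D=e^{\Omega(n)}$, there is $c>0$ with $N^{1+c/\ln\ln N}=o(D|X|)$.

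Lemma 3.5 now gives $\mathbb E[\Lambda]=o(M)$, and Lemma 3.4 gives

$$ALG\le \frac{M}{(1-6\theta)k}+\Lambda .$$

By Markov's inequality and Lemma 3.3, with probability $1-o(1)$ we have both $ALG\le M/((1-7\theta)k)$ and $OPT\ge(1-2\theta)M$. Since $(1-7\theta)(1-2\theta)>1-\varepsilon$, the first assertion follows. The second follows by taking expectations in the display and using $\mathbb E[OPT]\ge(1-\theta)M$. ∎

## 4. ANALYSIS OF SEVERAL PASSES

A second pass defeats the instance of Section 3, because the first pass reveals the directions. To prevent this, we let the games at later levels depend on the directions that a route has taken. Learning one direction then only tells the algorithm which of many games it should have watched.

*Levels.* Let $\lambda=\theta/P$ and $p=\lceil3/\lambda^2\rceil$, and let $r$ be the least positive integer with $(\theta\lambda)^rk\le\theta$. A *level* is now a word over $\{\mathsf L,\mathsf U\}$, possibly empty, with fewer than $P$ letters $\mathsf L$ and fewer than $r$ letters $\mathsf U$. Number the levels $1,\dots,R$ so that every word comes after its proper prefixes.

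Let $u(i)$ be the number of letters $\mathsf U$ in word $i$. Let $A(i)$ be the set of levels $j$ such that word $j$ followed by $\mathsf L$ is a prefix of word $i$. A word is determined by the lengths of its runs of $\mathsf L$, so at most $P^{u+1}$ levels have $u(i)=u$.

Level $i$ uses a gadget with $p$ candidates and width $\lfloor(1-2\theta)\lambda^{u(i)}k/P\rfloor$. The widths again sum to at most $(1-2\theta)k/(1-\theta)<k$. The minimality of $r$ gives $\lambda^{r-1}k>\theta^{2-r}$, which grows without bound with $k$. So for large $k$, Lemma 3.1 provides

$$m_i\ge(1-4\theta)\lambda^{u(i)}k/P \tag{3}$$

rounds at level $i$.

Each level has its own group $Y_i$ with $D_i$ directions, obtained from Lemma 3.2 with dimension $n_i=4\lfloor n/(\ln n)^{2(i-1)}\rfloor$. Let $X=Y_1\times\dots\times Y_R$. We omit the level from the symbols $v$, $\sigma$, and $Z$.

*The Instance.* Times, ports, terminals, routes, retention bits, and $M$ are defined as before, with $R$ coordinates and $e_i\in[D_i]$. The *context* of a route at level $i$ is $\gamma=(e_j)_{j\in A(i)}$. For all values of the arguments, draw independent uniform directions

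$$d_i[t_{\le i},\,y_{<i},\,\gamma]\in[D_i].$$

Port $(i,\ell,x)$ plays a separate game for each context $\gamma$, all on the same base set. In that game, the right candidate at time $t$ is $\sigma_d(x_i)$ with $d=d_i[t_{\le i},x_{<i},\gamma]$. A route takes its candidate from the game of its own context.

Statement $(\ast)$ remains true for every direction indexed by $t_{\le i}$. Distinct routes still have distinct sets, since one can recover the context, $a_i$, and $e_i$ for $i=1,\dots,R$ in turn.

Define the *true directions* recursively by

$$f_i(t,y)=d_i\big[t_{\le i},\,y_{<i},\,(f_j(t,y))_{j\in A(i)}\big].$$

The value $f_i(t,y)$ depends only on $t_{\le i}$ and $y_{<i}$. Hence the context $(f_j(t,y))_{j\in A(i)}$ is the same in all rounds of a given port at level $i$. We call the corresponding game the *true game* of the port.

For each $t$ and $x$, define a planted route by setting $e_i=f_i(t,y)$ and $a_i=\sigma_{e_i}(x_i)$ for $i=1,\dots,R$ in turn. For fixed $t$ and $y_{<i}$, the step from $x_i$ to $y_i$ is a permutation. So each terminal and each round of each port is used by one planted route, and this route takes the right candidate of the true game. Thus Lemma 3.3 continues to hold.

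*Lucky Routes.* Given a route, walk through the levels, starting from the empty word. At level $i$, do the following.

1. If the candidate taken is wrong, charge the route to this port and stop.
2. Otherwise append $\mathsf L$ if $e_i=f_i(t,y)$, and append $\mathsf U$ if not.

If the word reaches $r$ letters $\mathsf U$, charge the route to its terminal. If it reaches $P$ letters $\mathsf L$, call the route *lucky*. At every level visited by this walk, the route plays in the true game.

**LEMMA 4.1.** *A packing of routes that are not lucky has at most $P^2M/((1-6\theta)k)$ members.*

*Proof.* Routes charged to the same port take wrong candidates of its true game, so they intersect. Routes charged to the same terminal also intersect.

Appending $\mathsf U$ at level $j$ implies $y_j\in Z_{f_j(t,y)}$. This zone depends only on $t_{\le j}$ and $y_{<j}$. Choosing the coordinates in order, we see that at most a fraction $\lambda^{2u(i)}$ of the ports on any $i$-line can be charged.

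At most $P^r$ words end the walk at a terminal, and each of them accounts for at most a fraction $\lambda^{2r}$ of the terminals. We have $P^r\lambda^{2r}=(\theta\lambda)^r\le\theta/k$. By (3), the total is at most

$$M\left(\sum_{u\ge0}P^{u+1}\lambda^{2u}\frac{P}{(1-4\theta)\lambda^uk}+\frac\theta k\right)\le\frac{P^2M}{(1-6\theta)k}.\qquad ∎$$

*The Memory Bound.* Given $N$, take the largest $n$ for which the base set has at most $N$ elements. As before, $|X|\ge N/n^{O(1)}$ and $\ln N=\Theta(n\ln n)$. Suppose that $S\le N^{1+1/(\ln\ln N)^{2R}}$, and let $K=P(P+1)S$.

For $l>i$ we have $\ln|Y_l|=O(n_i/\ln n)=o(\ln D_i)$. Also $\ln D_R=\Theta(n/(\ln n)^{2R-2})$, whereas $K\le|X|\exp(O(n/(\ln n)^{2R-1}))$. Therefore, for large $N$,

$$\delta:=\max_i\frac{K}{\sqrt{D_i}\,|Y_1|\cdots|Y_i|}\le\frac{K}{|X|\,D_R^{1/3}}=o(1). \tag{4}$$

Define $\Lambda$ as before, using the new notion of a lucky route.

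**LEMMA 4.2.** *Every $P$-pass algorithm with memory $S$ has $\mathbb E[\Lambda]=o(M)$.*

*Proof.* The walk of a lucky route appends $\mathsf L$ at levels $i_1<\dots<i_P$ with $A(i_j)=\{i_1,\dots,i_{j-1}\}$. The numbers of such sequences and of times are constant. So fix one sequence and one time $t$. It suffices to bound by $o(|X|)$ the contribution of the routes with time $t$ that have $e_{i_j}=f_{i_j}(t,y)$ for all $j$. Call these routes *special*, and put $i_{P+1}=R+1$.

*A communication protocol.* For $j\le P$, let $\pi_j$ be the table of directions $d_{i_j}[t_{\le i_j},\cdot,\cdot]$. Let $\pi_{P+1}$ be the table of retention bits of the routes with time $t$, grouped into entries according to $(y,e_{i_1},\dots,e_{i_P})$. Thus, for every $j\le P+1$, the entries of $\pi_j$ are indexed by $(y_{<i_j},e_{i_1},\dots,e_{i_{j-1}})$. Fix all other randomness. The tables are independent, and each has independent entries.

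By $(\ast)$, the table $\pi_j$ with $j\le P$ affects only times after $t$ that first differ from $t$ in coordinate $i_j$. Hence the input splits into consecutive, possibly empty, segments determined by $\pi_{P+1},\pi_P,\dots,\pi_1$, in this order.

Give $\pi_j$ to player $j$. In each pass, the players $P+1,P,\dots,1$ in turn run the algorithm on their segments and announce its state. The transcript has $K$ bits and determines the output. Given any initial part of the transcript, the tables remain independent, and the conditional law of $\pi_j$ changes only when player $j$ speaks. This is the usual rectangle property of protocols.

Let $\Pi_0$ be empty, and let $\Pi_j$ be the transcript up to and including the message of player $j+1$ in pass $j$. Let $\nu_j$ be the law of $\pi_j$ given $\Pi_{j-1}$. For $j\le P$, player $j$ is silent between $\Pi_{j-1}$ and $\Pi_j$, so $\nu_j$ is also the law of $\pi_j$ given $\Pi_j$. Likewise, $\nu_{P+1}$ is the law of $\pi_{P+1}$ given the whole transcript. Let $\kappa_j(z)$ be the numbers that (F2) assigns to the entries $z$ of $\pi_j$ under $\nu_j$. By (F3), $\mathbb E\sum_z\kappa_j(z)\le K$.

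For $y\in X$, write

$$g_j(y)=f_{i_j}(t,y),\qquad z_j(y)=(y_{<i_j},g_1(y),\dots,g_{j-1}(y)).$$

Then $g_j(y)$ is the entry of $\pi_j$ at index $z_j(y)$. For $j\le P$, call a possible value of an entry of $\pi_j$ *heavy* if its probability under $\nu_j$ exceeds $D_{i_j}^{-1/2}$. Say that $y$ is *exposed at $j$* if $g_j(y)$ is a heavy value of the entry $z_j(y)$. Let $q_j$ be the probability of this event when $y$ is uniform and independent of everything else. Since $\nu_1$ is uniform, $q_1=0$.

*Little is known behind an unexposed direction.* Let $j\le P$, and condition on $y$, $\Pi_j$, and $\pi_1,\dots,\pi_{j-1}$. This fixes $z_j(y)$ and $\kappa_{j+1}$, while $\pi_j$ has law $\nu_j$. Each value of $g_j(y)$ that is not heavy has probability at most $D_{i_j}^{-1/2}$. Hence the conditional expectation of $\kappa_{j+1}(z_{j+1}(y))\cdot\mathbf 1[y\text{ is not exposed at }j]$ is at most

$$D_{i_j}^{-1/2}\sum_e\kappa_{j+1}\big(y_{<i_{j+1}},g_1(y),\dots,g_{j-1}(y),e\big).$$

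Different prefixes $y_{<i_{j+1}}$ involve different entries, and there are at least $|Y_1|\cdots|Y_{i_j}|$ such prefixes. Averaging and using (4), we obtain

$$\mathbb E\big[\kappa_{j+1}(z_{j+1}(y))\cdot\mathbf 1[y\text{ is not exposed at }j]\big]\le\delta. \tag{16$'$}$$

*Exposure stays rare.* Let $j<P$ and $D=D_{i_{j+1}}$. Condition on $y$, $\Pi_j$, and $\pi_1,\dots,\pi_j$. This fixes $z=z_{j+1}(y)$ and decides whether $y$ is exposed at $j$, while $\pi_{j+1}$ has law $\nu_{j+1}$.

The entry $z$ has at most $\sqrt D$ heavy values. Apply (F1) to this entry, with $F=\frac12\ln D$ on the heavy values and $F=0$ elsewhere. Under the uniform law, $\mathbb E\,e^F\le2$. So $y$ is exposed at $j+1$ with conditional probability at most $2(\kappa_{j+1}(z)+1)/\ln D$. Combined with the bound just proved, this gives

$$q_{j+1}\le q_j+\frac{2(\delta+1)}{\ln D}.$$

It follows that $q_P=o(1)$.

*Counting the output.* A valid output uses each terminal at most once. So the special routes whose endpoints are exposed at $P$ contribute at most $q_P|X|$ in expectation.

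For the others, condition on the whole transcript and on $\pi_1,\dots,\pi_P$. This fixes the set $J$ of special routes in the output whose endpoints are not exposed at $P$. Their retention bits lie in the entries $z_{P+1}(y)$ with $y$ not exposed at $P$. By (1) and (F2),

$$\theta\,|J|\cdot\nu_{P+1}(\text{all of }J\text{ is retained})\le 1+\sum_{y\text{ not exposed at }P}\kappa_{P+1}(z_{P+1}(y)).$$

By the bound on unexposed directions with $j=P$, the right-hand side has expectation at most $1+\delta|X|$. The total contribution is therefore at most $q_P|X|+(1+\delta|X|)/\theta=o(|X|)$. ∎

*Proof of Theorem* 2.2. Take $C=2R$. By Lemmas 4.1 and 4.2 and Markov's inequality, $ALG\le P^2M/((1-7\theta)k)$ with probability $1-o(1)$. Also $OPT\ge(1-2\theta)M$ with probability $1-o(1)$. The theorem follows because $(1-7\theta)(1-2\theta)>1-\varepsilon$. ∎

## 5. THE TWO CONSTRUCTIONS

*Construction of the Gadget.* A direct construction gives each candidate a separate element for meeting each wrong set. This needs width about $pm$, which would lose a factor of $p$ in the final ratio. To bring the width down to about $m$, a single element must meet many wrong sets at once.

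We arrange this with the following theorem of Pippenger and Spencer [14], in the form without a regularity assumption given by Kahn [12].

**THEOREM 5.1** [12, 14]. *For every $Q$ and every $\eta>0$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$. Suppose that a hypergraph has edges of size at most $Q$, has maximum degree at most $\Delta$, and has at most one edge through any two vertices. Then its edges can be colored with at most $(1+\eta)\Delta$ colors so that intersecting edges get different colors.*

Repeated singleton edges cause no difficulty, since edges can be padded with private vertices.

*Proof of Lemma* 3.1. Fix an integer $Q>p$ with $(Q-p)/(Q+2p+2)>1-\theta$, and let $\eta=1/(pQ^2)$. For every large integer $b$, we construct a gadget with $(Q-p)b$ rounds and width $(Q+2p+2)b+1$. This suffices, because the width can be increased by giving every candidate new private elements.

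There are $Qb$ parts called *rows*, $(2p+2)b$ *spare parts*, and one last part. Each row initially contains $Qb$ *core* elements. Other elements are created as the game proceeds. There are only finitely many plays, so the base set is finite.

The rounds are grouped into stages $j=0,\dots,Q-p-1$ of $b$ rounds each. A core element is *live* if it lies in no right set. At the end of its stage, each wrong set will be assigned a subset of its core elements, called its *trace*. At the start of a stage, the *tracked sets* are the rows and the traces, each restricted to the live core elements. There are at most $pQb$ tracked sets.

Let $\Delta_j=(Q-j)b$. We maintain three invariants at the start of stage $j$.

- **(I1)** Each tracked set has between $\Delta_j$ and $\Delta_j+j\eta b$ elements.
- **(I2)** Any two tracked sets share at most one element.
- **(I3)** Each live element lies in at most $j+1$ tracked sets.

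They hold for $j=0$.

*Coloring.* At the start of stage $j$, regard the tracked sets as the vertices of a hypergraph and the live elements as its edges. The maximum degree is at most $\Delta_j+j\eta b\le2Qb$. Apply Theorem 5.1 with error $\eta/(2Q)$. For large $b$, it partitions the live elements into at most $\Delta_j+(j+1)\eta b$ *classes*, each of which meets every tracked set at most once.

By (I1), there are at least $\Delta_j$ classes, and each tracked set is missed by at most $Q\eta b$ of them. So at most $pQb\cdot Q\eta b/b=b$ classes miss more than $b$ tracked sets. Call the remaining classes *good*. There are at least $\Delta_j-b\ge pb$ good classes. Assign $p$ of them to each round of the stage, using no class twice.

*Candidates.* Each class assigned to the current round is extended to a candidate as follows.

1. List the wrong sets of earlier stages whose traces the class misses, together with all wrong sets from earlier rounds of this stage. The list has at most $b+(p-1)(b-1)\le pb$ members.
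2. From each listed set, *borrow* one of its own spares (defined in step 4) that lies in no right set. Choose the borrowed elements in distinct parts.
3. In the last part, add one new element that is common to the $p$ candidates of the round.
4. Fill every part that is still unused with a new private element. The new elements in spare parts are the candidate's *own spares*.

We check that step 2 is always possible. Each candidate has at least $(p+2)b$ own spares, all in distinct parts. An own spare of a wrong set $W$ enters a right set only when a right candidate borrows from $W$. This happens at most $b$ times in the stage of $W$, and at most $Q\eta b$ times in each later stage. The total is at most $b+Q^2\eta b\le2b$. So $W$ always has at least $pb$ own spares available, and the borrowed elements can be chosen in distinct parts one at a time.

The candidates of a round are distinct because their classes are disjoint and nonempty. A candidate consists of live elements from a class not used before in this stage, spares lying in no right set, and new elements. This gives (G1). It meets each earlier wrong set either in the trace or in a borrowed spare, and it meets the other candidates of its round in the last part. This gives (G2).

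*Restoring the invariants.* During the stage, exactly $b$ classes become parts of right sets, and their elements cease to be live. An old tracked set loses at most $b$ elements, so it keeps at least $\Delta_{j+1}$. It also has at most one element in each remaining class, so it keeps at most $\Delta_{j+1}+(j+1)\eta b$.

A good class meets at least $(Q-1)b\ge\Delta_{j+1}$ rows. As the trace of each new wrong set, take any $\Delta_{j+1}$ elements of its class. This establishes (I1). The new traces lie in distinct classes, so they are mutually disjoint and meet each old tracked set at most once. This establishes (I2) and (I3). ∎

*Construction of the Directions.* The following is a cyclic variant of the construction from nearly orthogonal vectors in [8, 9].

*Proof of Lemma* 3.2. Let $h=n/4$ and $Y=\mathbb Z_{ph}^n$. Choose $S_1,\dots,S_D\subseteq[n]$ independently and uniformly. For $d\ne e$, the size $|S_d\setminus S_e|$ is binomial with mean $h$. By Hoeffding's inequality, it deviates from $h$ by more than $h/p$ with probability at most $2e^{-n/(8p^2)}$. Since $D^2\le e^{n/(10p^2)}$, for large $n$ we can fix the sets so that

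$$\big|\,|S_d\setminus S_e|-h\,\big|\le h/p\qquad\text{for all }d\ne e.$$

In particular, the sets are nonempty and distinct.

Let $v_d$ be the indicator vector of $[n]\setminus S_d$, and define the surjective homomorphism

$$\chi_d:Y\to\mathbb Z_{ph},\qquad\chi_d(x)=\sum_{j\in S_d}x_j .$$

Let $\sigma_d(x)$ be the unique $a\in[p]$ for which $\chi_d(x)+ah$ is congruent to one of $0,\dots,h-1$. Let $Z_d$ consist of those $x$ for which $\chi_d(x)$ is congruent to one of $-h,\dots,2h-1$. Then $|Z_d|\le3|Y|/p$.

Since $\chi_d(v_d)=0$, adding a multiple of $v_d$ does not change $\sigma_d$. Hence $x\mapsto x-\sigma_d(x)v_d$ inverts the map in (a).

For $e\ne d$ and $a=\sigma_d(x)$, we have $\chi_d(x+av_e)=\chi_d(x)+a|S_d\setminus S_e|$. This differs from $\chi_d(x)+ah$ by at most $ah/p\le h$, which proves (b).

Finally, $av_d$ has support $[n]\setminus S_d$ because $0<a<ph$. This proves (c). ∎

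## 6. CONCLUSIONS

For large $k$, the constant-factor gain that local improvement achieves over the greedy algorithm cannot be obtained in one pass over an adversarially ordered input with near-linear memory.

Several questions are left open. Theorem 2.1 is asymptotic in $k$, and we have not determined the exact one-pass ratio for any fixed $k\ge3$. We do not know whether the factor $P^2$ in Theorem 2.2 is necessary, or even whether two passes allow a ratio of $0.99k$ for all large $k$. Our arguments also do not cover memory $N^{1+\gamma}$ for constant $\gamma>0$, inputs in random order, or algorithms that only estimate the optimum.
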